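# Hardness of Learning XORs of Random Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The XOR of $k$ halfspaces with independent Gaussian weights, on uniform inputs from $\{\pm1\}^n$, is one of the simplest random neural networks. It is also the standard model of a hardware security primitive, the XOR arbiter PUF. Known learning algorithms for it take time exponential in $k$. Worst-case hardness results do not explain this, since they rely on weights that a Gaussian draw essentially never produces. We give a worst-case to average-case reduction: for any function $g$, learning $g$ of $k$ random halfspaces is as hard as detecting $g$ applied to $k$ unknown coordinates out of about $\sqrt n$. Consequently, under label noise, XORs of random halfspaces are pseudorandom assuming LPN, and require time $n^{\Theta(k)}$ for all $k\le n^{1-\Omega(1)}$ assuming the hardness of noisy sparse parities. Without noise, we show that their statistical query complexity is $n^{k/2+O(1)}$ for fixed $k$. The reduction rests on a new high-accuracy sampler for the cells that random hyperplanes cut out of the hypercube.

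## 1 Introduction

An XOR of $k$ halfspaces is a function of the form
$$f_W(x)=\prod_{a=1}^k \operatorname{sign}(w_a^\top x),\qquad x\in\{\pm1\}^n .$$
We study the problem of learning it from uniformly random examples when the weights are independent standard Gaussians. Networks of this kind, called parity machines, are classical teacher models in the statistical mechanics of learning (Hansel et al., 1992). The same function models the XOR arbiter physical unclonable function (PUF) of Suh and Devadas (2007). This circuit authenticates a chip through random signal delays, which play the role of the weights. It is insecure if an eavesdropper can learn $f_W$.

There is no statistical obstacle, since $O(nk\log k)$ examples determine $f_W$ up to a small constant error. However, the standard provable attack treats $f_W$ as a halfspace over roughly $n^k$ monomials (Ganji et al., 2015), and the cost of heuristic attacks is observed to grow exponentially with $k$ (Rührmair et al., 2010; Tobisch and Becker, 2015). Whether this growth is unavoidable has remained open. As far as we know, no superpolynomial lower bound has been derived from a standard assumption, with or without label noise. The recent framework of Fei et al. (2026) numerically evaluates what a limited sample reveals, and so concerns information rather than computation.

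The usual evidence for hardness is that the class contains all parities of size $k$. This concerns coordinate vectors $w_a$, and says nothing about Gaussian ones. Other lower bounds for networks with random weights do not fill the gap. Daniely and Vardi (2020) let the input distribution depend on the weights. Daniely et al. (2023a) add a small perturbation to carefully designed weights. Das et al. (2020) treat deep networks, and only statistical query (SQ) algorithms.

The closest results concern Gaussian inputs and orthonormal weights. There, Damian et al. (2025) identify $n^{k/2}$ as the sample complexity of low-degree methods for fixed $k$. There is also a folklore reduction from sparse parities: attach Gaussian magnitudes to the input bits, and apply a random rotation. It fails in our setting for two reasons. First, rotations do not preserve the hypercube. Second, independent weights are not orthogonal, and we will see that their small overlaps are enough to learn from.

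We give a reduction that uses no symmetry of the input space, and complement it with unconditional bounds:

- **Hardness with label noise.** Examples of any function $g$ of $k$ hidden coordinates out of $m$ can be converted into examples of $g$ applied to $k$ independent Gaussian halfspaces on $\{\pm1\}^n$. The noise rate is preserved, and the overhead is a polynomial times $n^{O(m^2/n)}$. Noisy XORs of $\sqrt n$ random halfspaces are therefore pseudorandom if learning parity with noise (LPN) is hard. Under the usual assumption on sparse parities, learning takes time $n^{\Omega(k)}$ for all $k\le n^{1-\Omega(1)}$, which is optimal up to the constant in the exponent.
- **Hardness without noise.** SQ algorithms need complexity $\Omega((n/k)^{k/2})$ to learn the noiseless XOR, for all $k\le n/e$. For fixed $k$, we match the exponent with an algorithm that runs in time $n^{k/2+O(1)}$. If XOR is replaced by the top bit of a sum, the noiseless network is pseudorandom under the learning with errors (LWE) assumption.
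- **A sampler for random cells.** Given $m$ random hyperplanes and a sign pattern, we generate a point of the hypercube by an efficient procedure with computable probabilities. Almost every point receives close to its fair share of probability, up to a factor that rejection sampling can remove.

These results are consistent with the approximation scheme of Daniely et al. (2023b) for random networks, which requires Lipschitz activations and random weights in every layer. They are also consistent with the attack of Becker (2015), which uses repeated measurements to detect inputs close to a hyperplane.

Sec. 2 defines the model. Sec. 3 presents the reduction and the sampler, and Sec. 4 treats noiseless labels. Sec. 5 lists open questions, and the appendices contain the remaining proofs.

## 2 Preliminaries

**Notation.** We write $\Phi$ for the standard normal distribution function, and $\langle F,F'\rangle=\mathbb E_x[F(x)F'(x)]$ for uniform $x\in\{\pm1\}^n$. A *Gaussian matrix* has i.i.d. $\mathcal N(0,1)$ entries. For $W\in\mathbb R^{m\times n}$, we denote the $t$-th column by $W_t$ and let $h_W(x)=\operatorname{sign}(Wx)\in\{\pm1\}^m$. For Gaussian $W$, almost surely no coordinate of $Wx$ vanishes anywhere on the hypercube.

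**Random networks and juntas.** Fix $g:\{\pm1\}^k\to\{\pm1\}$ and a noise rate $\eta\in[0,1/2)$. Below, $\zeta$ is a fresh independent sign for each example, equal to $-1$ with probability $\eta$.

- In the *random $g$-network* model, a Gaussian $W\in\mathbb R^{k\times n}$ is drawn once and kept hidden. Each example is $(x,\zeta\, g(h_W(x)))$ with $x$ uniform in $\{\pm1\}^n$.
- In the *$g$-junta* model on $m$ bits, a tuple $I$ of $k$ distinct indices in $[m]$ is hidden. Each example is $(s,\zeta\, g(s_I))$ with $s$ uniform in $\{\pm1\}^m$.

The *random XOR network* is the case $g(s)=\prod_a s_a$. In the PUF literature, the input is a bijective encoding of the challenge followed by a constant coordinate $1$. The map $(x,y)\mapsto(x_nx,\,x_n^ky)$ turns our examples into examples of that form, and a fresh random sign reverses it. The two models are thus equivalent.

**Distinguishers.** *Null examples* have uniform inputs and independent uniform labels. The *advantage* of an algorithm is its acceptance probability on the model's examples minus its acceptance probability on null examples. For juntas we take the minimum over $I$. The *cost* of the algorithm is its running time divided by its advantage, which we assume is positive. A model is *pseudorandom* if it has no distinguisher of polynomial cost.

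Lower bounds on cost apply even to weak, improper learning. Indeed, suppose a learner's prediction agrees with the target with probability $\frac12+\gamma$, over the target, the sample and a test point. Checking the prediction on one held-out example then gives advantage $(1-2\eta)\gamma$.

**Statistical queries.** An SQ algorithm (Kearns, 1998) submits functions $\phi(x,y)\in[-1,1]$ and receives $\mathbb E[\phi(x,y)]$ up to an adversarial error $\tau$. If it makes $Q$ queries, its *complexity* is $Q/\tau^2$.

## 3 Noisy Labels

We first recall the upper bound that we aim to match. The function $f_W$ is the sign of the polynomial $\prod_a w_a^\top x$, so it is a halfspace over $n^k$ monomials. By Blum et al. (1998), it can be learned to any constant error, under any constant noise rate $\eta<1/2$, in time $n^{O(k)}$.

### 3.1 Main Result

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for all $n\ge2$, $m\le n$, $N\ge1$ and $\delta\in(0,1/2)$. A randomized algorithm, running in time*
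$$(Nn/\delta)^{C}\cdot n^{Cm^2/n},$$
*reads examples on $m$ bits and outputs $N$ examples on $n$ bits, with these guarantees:*

1. *For every $k\le m$, $g$, $\eta$ and $I$, if the input consists of $g$-junta examples, then the output is within total variation distance $\delta$ of $N$ examples of the random $g$-network with the same $\eta$.*
2. *If the input consists of null examples, then the output is within total variation distance $\delta$ of $N$ null examples.*

Given a distinguisher for the random $g$-network, let $N$ be its running time and let $\delta$ be a quarter of its advantage. Composing it with Thm. 1 loses at most half of the advantage. Thus, for an absolute constant $C'$,
$$\text{cost } T \text{ for the random network}\quad\Longrightarrow\quad \text{cost at most }(Tn)^{C'}\,n^{C'm^2/n}\text{ for the junta.}\tag{1}$$

We apply this under three standard assumptions, each for a fixed $\eta\in(0,1/2)$. In LPN of dimension $k$ (Blum et al., 1993), the secret $b\in\{0,1\}^k$ is uniform, and the examples are $(u,\zeta\prod_i u_i^{b_i})$ with $u$ uniform in $\{\pm1\}^k$.

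- **(A1)** LPN is pseudorandom.
- **(A2)** Distinguishing LPN from null examples has cost $2^{\Omega(k/\log k)}$. This matches the algorithm of Blum et al. (2003).
- **(A3)** For every $\gamma>0$ and $k\le m^{1-\gamma}$, distinguishing noisy parities of $k$ out of $m$ bits from null examples has cost $m^{\Omega_\gamma(k)}$. Known algorithms, such as that of Valiant (2015), improve on exhaustive search only in the constant in the exponent.

**Corollary 2.** *Consider the random XOR network with noise rate $\eta$, and fix $\gamma>0$.*

1. *Under (A1), it is pseudorandom whenever $n^\gamma\le k\le\sqrt n$.*
2. *Under (A2), every distinguisher has cost $2^{\Omega(k/\log k)}$ whenever $\log^2n\le k\le n/\log^3n$.*
3. *Under (A3), there is $c>0$ such that every distinguisher has cost at least $n^{ck-1}$ whenever $n$ is large and $k\le n^{1-\gamma}$.*

The corollary is proved in Appendix A.2. Its last part, with the upper bound above, shows that the complexity of learning is $n^{\Theta(k)}$. Since Thm. 1 preserves the noise rate, hardness of parities at a vanishing noise rate transfers in the same way.

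The idea behind Thm. 1 is to draw one Gaussian halfspace for each of the $m$ coordinates, forming a matrix $W\in\mathbb R^{m\times n}$. We then replace each example $(s,y)$ by $(x,y)$, where $h_W(x)=s$. The label is now a function of the $k$ halfspaces indexed by $I$, and these are independent Gaussian halfspaces whatever $I$ may be.

The difficulty is that $x$ must be uniform on the hypercube, up to an error well below $1/N$, where $N$ may be superpolynomial. Each cell $\{x:h_W(x)=s\}$ is the solution set of a binary perceptron, and typically has measure exponentially small in $m$. At $m=\Theta(n)$, natural classes of algorithms fail to sample from the symmetric version of such sets (El Alaoui and Gamarnik, 2024). Moreover, the cells have different sizes, whereas $s$ is uniform. The next theorem deals with both issues.

**Theorem 3.** *Let $n\ge2$. For every $W\in\mathbb R^{m\times n}$ and $s\in\{\pm1\}^m$ there is a distribution $q_W(\cdot\mid s)$ on $\{\pm1\}^n$, which can be sampled and evaluated using $O(mn)$ arithmetic operations and evaluations of $\Phi$, with the following property. Let $W$ be Gaussian, let $x$ be uniform and independent of $W$, and define*
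$$R_W(x)=\frac{2^{m-n}}{q_W(x\mid h_W(x))}.$$
*Then $R_W(x)$ is almost surely finite, and for every integer $\lambda\ge1$,*
$$\Pr\left[R_W(x)>e^{150\lambda}\,n^{150m^2/n}\right]\le(n+1)e^{-\lambda}.$$

If all cells had equal size and were sampled uniformly, we would have $R_W=1$. For $m=O(\sqrt n)$, the theorem says that all but an $\varepsilon$ fraction of the points receive this ideal probability up to a loss of $\mathrm{poly}(n/\varepsilon)$. This holds for arbitrarily small $\varepsilon$.

### 3.2 Proof Sketch of Thm. 3

We use sequential importance sampling, a method also used to generate random graphs (Bayati et al., 2010). For $0\le t<n$ and $v\in\mathbb R^m$, define
$$\psi_t(v)=\prod_{j=1}^m\Phi\!\left(\frac{s_jv_j}{\sqrt{n-t}}\right),\qquad \psi_n(v)=\mathbf 1_{\{\operatorname{sign}(v)=s\}}.$$
This is the probability that a standard Gaussian random walk, located at $v$ at time $t$, has sign pattern $s$ at time $n$. Let $S_t=\sum_{i\le t}x_iW_i$. We choose $x_1,\dots,x_n$ in order, with
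$$\Pr[x_t=\pm1\mid x_1,\dots,x_{t-1}]\ \propto\ \psi_t(S_{t-1}\pm W_t).\tag{2}$$
If both weights vanish, which is possible only at $t=n$, we choose $x_t$ uniformly. This defines $q_W(\cdot\mid s)$.

The ratio $R_W(x)$ telescopes into a product of the normalizing factors in Eq. (2). We analyze them by drawing $x$ first and letting it determine $s$, as in the planting method (Achlioptas and Coja-Oghlan, 2008). The vectors $x_tW_t$ are then exactly independent Gaussians, so no central limit approximation is needed.

When $r$ steps remain, the conditional mean of the next factor is an average of two normalized Gaussian noise stabilities, at correlations $1/r$ and $-1/r$. The linear terms cancel. Hypercontractivity bounds the logarithm of this mean by $O((1+J_r)^2/r^2)$, where $J_r$ measures the remaining uncertainty about $s$. Only about $m\sqrt{r/n}$ signs are still undecided at that time, so $J_r$ is of this order. Summing over $r$ gives the exponent $(m^2/n)\ln n$. The last $\lambda$ steps are handled by a separate telescoping argument. The full proof is in Appendix A.1.

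### 3.3 Proof of Thm. 1

We correct the sampler by rejection, as in Jerrum et al. (1986). Set
$$\lambda=\left\lceil\ln\frac{4(N+2)(n+1)}{\delta}\right\rceil,\qquad M=e^{150\lambda}n^{150m^2/n},\qquad K=\left\lceil\frac{8MN}{\delta}\right\rceil .$$
The algorithm draws a Gaussian $W\in\mathbb R^{m\times n}$, and then performs $K$ rounds:

1. Read a fresh example $(s,y)$, and draw $x\sim q_W(\cdot\mid s)$.
2. If $h_W(x)=s$, accept $(x,y)$ with probability $\min\{1,R_W(x)/M\}$. Otherwise, discard it.

It outputs the first $N$ accepted examples, or arbitrary examples if there are fewer. We show that in exact arithmetic the total variation error is at most $\delta/2$. Lemma 4 in Appendix C implements the algorithm in time $K\cdot\mathrm{poly}(n,\log(K/\delta))$ with a further error of $\delta/2$, which gives the stated running time.

Fix $W$, and let $\beta(W)$ be the fraction of points $x$ with $R_W(x)>M$. A point $x$ can be accepted only when $s=h_W(x)$. Hence the probability that a given round accepts $x$ is
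$$2^{-m}\,q_W(x\mid h_W(x))\min\left\{1,\frac{R_W(x)}M\right\}=\frac{2^{-n}}{M}\min\left\{\frac M{R_W(x)},1\right\}.$$
Summing over $x$, a round accepts with positive probability lying between $(1-\beta(W))/M$ and $1/M$. Conditioned on acceptance, every point with $R_W(x)\le M$ therefore has probability at least $2^{-n}$. So the accepted point is within total variation distance $\beta(W)$ of uniform.

Neither step looks at $y$. For junta examples, the label of an accepted point is thus
$$\zeta\,g(s_I)=\zeta\,g\big(h_{W^I}(x)\big),$$
where $W^I$ consists of the rows indexed by $I$, and $\zeta$ is independent noise of rate $\eta$. For null examples, the label remains uniform and independent.

Suppose for the moment that the rounds continue until $N$ examples are accepted. Given $W$, these examples are i.i.d. Their joint law is within $N\beta(W)$ of $N$ examples of the network with weights $W^I$, or of $N$ null examples, respectively. Since $W^I$ is a Gaussian $k\times n$ matrix, averaging over $W$ gives the required distribution up to an error of $N\,\mathbb E[\beta(W)]$.

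It remains to account for stopping after $K$ rounds. If $\beta(W)\le1/2$, the expected number of rounds needed is at most $2MN$, so more than $K$ are needed with probability at most $\delta/4$. Also, $\Pr[\beta(W)>1/2]\le2\,\mathbb E[\beta(W)]$. By Thm. 3, the total error is at most
$$(N+2)\,\mathbb E[\beta(W)]+\frac\delta4\le(N+2)(n+1)e^{-\lambda}+\frac\delta4\le\frac\delta2.\qquad\blacksquare$$

## 4 Noiseless Labels

Thm. 1 also holds for $\eta=0$. It then gives no hardness for XOR, because noiseless parities can be learned by Gaussian elimination. For the noiseless XOR network we prove an unconditional SQ lower bound instead.

**Theorem 4.** *Let $n\ge3$ and $k_*=\min\{k,n/e\}$. Consider an algorithm that makes $Q$ statistical queries of tolerance $\tau$ to the noiseless random XOR network, and outputs a classifier $h$. There is a valid oracle under which*
$$\mathbb E\Big[\Pr_x[h(x)=f_W(x)]\Big]\le\frac12+\frac Q{\tau^2}\left(\frac{k_*}{n}\right)^{k_*/2}.$$

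In particular, a constant edge over random guessing requires complexity $\Omega(n^{k/2})$ for fixed $k$, and $2^{\Omega(n)}$ once $k=\Omega(n)$. The exponent $k/2$ is the correct one:

**Theorem 5.** *Fix $k$, $\varepsilon>0$ and $\eta\in[0,1/2)$. There is an SQ algorithm of complexity $O(n^{k/2+5})$ that learns the random XOR network to error $\varepsilon$, with probability $1-o(1)$ as $n\to\infty$. It can be implemented from random examples with $O(n^{k/2+5})$ arithmetic operations.*

Both proofs bound a squared correlation by introducing two independent inputs and integrating over the weights first, which produces an arcsine kernel. Shoshani and Shamir (2025) use this computation to bound the Fourier coefficients of a single Gaussian halfspace.

The algorithm exploits the overlaps between the weight vectors. For even $k$, such networks are known to have a systematic bias (Wisiol and Pirnay, 2020). We show that the matrix $\mathbb E[y(xx^\top-I_n)]$ has $k$ eigenvalues of magnitude about $n^{1/2-k/4}$, whose eigenvectors approximately span the weights. What remains is a search in $k$ dimensions.

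For other top gates, Thm. 1 does give noiseless hardness against all efficient algorithms. Let $p=2^\ell$ and $k=d\ell$. Define $g_{d,\ell}$ to read its input as $d$ integers of $\ell$ bits each, and to return $+1$ exactly when their sum modulo $p$ is less than $p/2$. We use the following form of LWE with a binary secret, whose hardness is related to that of standard LWE by Brakerski et al. (2013).

- **(A4)** For some $\ell\le\mathrm{poly}(d)$, and some error distribution on the integers in $[-B,B]$ with $B/p=d^{-\omega(1)}$, no distinguisher of polynomial cost tells samples $(u,\ u^\top b+\text{error}\bmod p)$ from uniform ones. Here $u\in\mathbb Z_p^d$ and the secret $b\in\{0,1\}^d$ are uniform.

**Theorem 6.** *Under (A4), the noiseless random $g_{d,\ell}$-network is pseudorandom whenever $k^2\le n\le\mathrm{poly}(d)$.*

The top gate here is fixed and public, so the only secret is a layer of independent Gaussian weights. The proof combines Thm. 1 with the rounding argument of Banerjee et al. (2012). All three theorems are proved in Appendix B.

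## 5 Conclusion and Open Questions

We showed that a function of independent Gaussian halfspaces on the hypercube inherits the hardness of the corresponding junta. For XOR with independent label noise, this determines the complexity of learning as $n^{\Theta(k)}$ under a standard assumption. Without noise, we determined the exponent of the SQ complexity for fixed $k$, up to an additive constant.

The main remaining question is whether the noiseless XOR network is hard for all efficient algorithms. Our reduction cannot show this. It selects the weights from a polynomially long list, and anyone who holds the list can identify them by linear algebra. The same question is open when the only noise is added before each threshold, as it is in physical devices. It would also be interesting to know whether random cells can be sampled in polynomial time when $m$ is much larger than $\sqrt n$.

## References

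D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. *FOCS*, 2008.

A. Banerjee, C. Peikert, and A. Rosen. Pseudorandom functions and lattices. *EUROCRYPT*, 2012.

M. Bayati, J. H. Kim, and A. Saberi. A sequential algorithm for generating random graphs. *Algorithmica*, 2010.

G. T. Becker. The gap between promise and reality: On the insecurity of XOR arbiter PUFs. *CHES*, 2015.

A. Blum, M. Furst, M. Kearns, and R. Lipton. Cryptographic primitives based on hard learning problems. *CRYPTO*, 1993.

A. Blum, A. Frieze, R. Kannan, and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 1998.

A. Blum, A. Kalai, and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *JACM*, 2003.

Z. Brakerski, A. Langlois, C. Peikert, O. Regev, and D. Stehlé. Classical hardness of learning with errors. *STOC*, 2013.

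A. Damian, J. D. Lee, and J. Bruna. The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv preprint, 2025.

A. Daniely and G. Vardi. Hardness of learning neural networks with natural weights. *NeurIPS*, 2020.

A. Daniely, N. Srebro, and G. Vardi. Computational complexity of learning neural networks: Smoothness and degeneracy. *NeurIPS*, 2023a.

A. Daniely, N. Srebro, and G. Vardi. Most neural networks are almost learnable. *NeurIPS*, 2023b.

A. Das, S. Gollapudi, R. Kumar, and R. Panigrahy. On the learnability of random deep networks. *SODA*, 2020.

A. El Alaoui and D. Gamarnik. Hardness of sampling solutions from the symmetric binary perceptron. arXiv preprint, 2024.

H. Fei, Z. Hu, P. Gope, and B. Sikdar. Unified framework for qualifying security boundary of PUFs against machine learning attacks. arXiv:2601.04697, 2026.

F. Ganji, S. Tajik, and J.-P. Seifert. Why attackers win: On the learnability of XOR arbiter PUFs. *TRUST*, 2015.

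D. Hansel, G. Mato, and C. Meunier. Memorization without generalization in a multilayered neural network. *Europhysics Letters*, 1992.

M. Jerrum, L. Valiant, and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*, 1986.

M. Kearns. Efficient noise-tolerant learning from statistical queries. *JACM*, 1998.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

U. Rührmair, F. Sehnke, J. Sölter, G. Dror, S. Devadas, and J. Schmidhuber. Modeling attacks on physical unclonable functions. *CCS*, 2010.

I. Shoshani and O. Shamir. Hardness of learning fixed parities with neural networks. arXiv preprint, 2025.

G. E. Suh and S. Devadas. Physical unclonable functions for device authentication and secret key generation. *DAC*, 2007.

J. Tobisch and G. T. Becker. On the scaling of machine learning attacks on PUFs with application to noise bifurcation. *RFIDSec*, 2015.

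G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *JACM*, 2015.

N. Wisiol and N. Pirnay. XOR arbiter PUFs have systematic response bias. *Financial Cryptography*, 2020.

## A Proofs from Sec. 3

### A.1 Proof of Thm. 3

The distribution $q_W$ is defined by Eq. (2), and each of its $n$ steps takes $O(m)$ operations. Let $W$ be Gaussian and $x$ uniform, and set $s=h_W(x)$. The functions $\psi_t$ below refer to this $s$. The vectors $\xi_t=x_tW_t$ are i.i.d. $\mathcal N(0,I_m)$, with $S_t=\xi_1+\dots+\xi_t$ and $s=\operatorname{sign}(S_n)$. Define
$$L_t(\xi)=\frac{\psi_t(S_{t-1}+\xi)}{\psi_{t-1}(S_{t-1})},\qquad Z_t=\frac{L_t(\xi_t)+L_t(-\xi_t)}2 .$$
Almost surely, $L_t(\xi_t)>0$ for all $t$. Eq. (2) selects the value $x_t$ with probability $L_t(\xi_t)/(2Z_t)$, and $\prod_tL_t(\xi_t)=\psi_n(S_n)/\psi_0(0)=2^m$. Therefore
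$$R_W(x)=\prod_{t=1}^nZ_t<\infty.\tag{3}$$

Let $\mathcal F_t$ be the $\sigma$-algebra generated by $s,\xi_1,\dots,\xi_t$. By Bayes' rule, the conditional law of $\xi_t$ given $\mathcal F_{t-1}$ has density $L_t$ with respect to $\mathcal N(0,I_m)$. For $r\in[n]$, let
$$J_r=-\ln\psi_{n-r}(S_{n-r})\ge0 .$$

**Lemma 1.** *Let $r=n-t+1$ and $\kappa_t=\mathbb E[Z_t\mid\mathcal F_{t-1}]$. Then $0\le\ln\kappa_t\le8(1+J_r)^2/r^2$.*

*Proof.* Condition on $\mathcal F_{t-1}$. The set
$$A=\{v\in\mathbb R^m:\operatorname{sign}(S_{t-1}+\sqrt r\,v)=s\}$$
has Gaussian measure $\mu=e^{-J_r}$. For a standard Gaussian vector $G$,
$$L_t(\xi)=\frac1\mu\Pr_G\left[\frac{\xi+\sqrt{r-1}\,G}{\sqrt r}\in A\right].$$
Let $H(\rho)=\mu^{-2}\Pr[V\in A,\,V'\in A]$, where $V,V'$ are $\rho$-correlated standard Gaussian vectors. Using independent copies of $G$ in the two factors gives
$$\mathbb E_{\xi\sim\mathcal N(0,I_m)}[L_t(\xi)L_t(\pm\xi)]=H(\pm1/r).$$
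By Lemma 3(a), $H(\rho)=\sum_{i\ge0}a_i\rho^i$ with $a_0=1$ and all $a_i\ge0$. Since $\xi_t$ has density $L_t$,
$$\kappa_t=\frac{H(1/r)+H(-1/r)}2=1+\sum_{i\ge2\text{ even}}a_ir^{-i}\ge1 .$$
By Lemma 3(b), $H(\rho)\le\mu^{-2\rho/(1+\rho)}\le e^{2\rho J_r}$ for $\rho\in[0,1]$.

We finish as in the proof of the level-$k$ inequalities (O'Donnell, 2014, Sec. 9.5). Put $\omega=(1+J_r)/r$. If $\omega>1$, then $\kappa_t\le H(1/r)\le e^{2\omega}\le e^{8\omega^2}$. If $\omega\le1$, write $1/r=\omega\rho_0$ with $\rho_0=1/(1+J_r)$. Then
$$\kappa_t\le1+\omega^2H(\rho_0)\le1+e^2\omega^2\le e^{8\omega^2}.\qquad\square$$

**Lemma 2.** *For every $r\in[n]$, $\ \Pr\big[J_r>2m\sqrt{r/n}+2\lambda\big]\le e^{-\lambda}$.*

*Proof.* Let $z=S_{n-r}/\sqrt r$, whose coordinates are i.i.d. $\mathcal N(0,(n-r)/r)$. Given $z$, the signs $s_j$ are independent, with $\Pr[s_j=\pm1\mid z]=\Phi(\pm z_j)$. Since $e^{-J_r}=\prod_j\Phi(s_jz_j)$,
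$$\mathbb E\big[e^{J_r/2}\big]=\left(\mathbb E\Big[\sqrt{\Phi(z_1)}+\sqrt{\Phi(-z_1)}\Big]\right)^m.$$
We have $\Phi(-|z_1|)\le\frac12e^{-z_1^2/2}$ and $\mathbb E[e^{-z_1^2/4}]=\sqrt{2r/(n+r)}$. The inner expectation is thus at most $1+\sqrt{r/n}$. Hence $\mathbb E[e^{J_r/2}]\le e^{m\sqrt{r/n}}$, and Markov's inequality gives the claim. $\square$

Let $r_0=\min\{\lambda,n\}$, and define
$$Y_t=\begin{cases}Z_t/\kappa_t,&t\le n-r_0,\\ Z_t/L_t(\xi_t),&t>n-r_0.\end{cases}$$
Each $Y_t$ is nonnegative and $\mathcal F_t$-measurable. In the first case, $\mathbb E[Y_t\mid\mathcal F_{t-1}]=1$. In the second, the denominator cancels the conditional density, so
$$\mathbb E[Y_t\mid\mathcal F_{t-1}]\le\mathbb E_{\xi\sim\mathcal N(0,I_m)}\left[\frac{L_t(\xi)+L_t(-\xi)}2\right]=1 .$$
It follows that $\mathbb E[\prod_tY_t]\le1$. Since $\prod_{t>n-r_0}L_t(\xi_t)=e^{J_{r_0}}$, Eq. (3) and Lemma 1 give
$$\ln R_W(x)\le\ln\prod_{t=1}^nY_t+J_{r_0}+\sum_{r=r_0+1}^n\frac{8(1+J_r)^2}{r^2}.\tag{4}$$

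By Markov's inequality, Lemma 2 and a union bound, the following hold together with probability at least $1-(n+1)e^{-\lambda}$:
$$\prod_tY_t\le e^\lambda,\qquad J_r\le2m\sqrt{r/n}+2\lambda\quad\text{for all }r\in[n].$$
On this event, $J_{r_0}\le2m\sqrt{\lambda/n}+2\lambda\le m^2/n+3\lambda$. The sum in Eq. (4) is empty unless $r_0=\lambda<n$. In that case it is at most
$$\sum_{r=\lambda+1}^n8\left(\frac{2m}{\sqrt{rn}}+\frac{3\lambda}r\right)^2\le\sum_{r=\lambda+1}^n\left(\frac{64m^2}{rn}+\frac{144\lambda^2}{r^2}\right)\le\frac{64m^2\ln n}n+144\lambda .$$
Altogether,
$$\ln R_W(x)\le148\lambda+\frac{m^2}n(64\ln n+1)\le150\lambda+\frac{150m^2\ln n}n.\qquad\blacksquare$$

### A.2 Proof of Corollary 2

Given an LPN example $(u,y)$, draw a uniform $v\in\{\pm1\}^k$. Set $s_{i,0}=v_i$ and $s_{i,1}=v_iu_i$, and replace the label by $y\prod_iv_i$. Then $s$ is uniform on $m=2k$ bits, and the new label is $\zeta\prod_is_{i,b_i}$. This is a noisy parity of exactly $k$ coordinates. Null examples are mapped to null examples. By Eq. (1), a distinguisher of cost $T$ for the network therefore gives one for LPN of cost
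$$(Tn)^{O(1)}\,n^{O(k^2/n)}.$$

In part 1, this is $\mathrm{poly}(T,k)$, so $T$ cannot be polynomial. In part 2, both $\log n$ and $(k^2/n)\log n$ are $o(k/\log k)$, so (A2) forces $T\ge2^{\Omega(k/\log k)}$.

For part 3, apply Eq. (1) directly with $m=\lfloor\sqrt{nk}/\ln n\rfloor$. For large $n$, we have $n^{1/3}\le m\le n$ and $m\ge kn^{\gamma/3}$. In particular, $k\le m^{1-\gamma/3}$. Assumption (A3) gives
$$(Tn)^{C'}e^{C'k/\ln n}\ge m^{\Omega_\gamma(k)}\ge n^{\Omega_\gamma(k)},$$
and rearranging gives $T\ge n^{ck-1}$. $\blacksquare$

## B Proofs from Sec. 4

Throughout this appendix, $x,x'$ are independent uniform points of the hypercube, and $\rho=x^\top x'/n$.

### B.1 Proof of Thm. 4

By Lemma 3(c) and the independence of the rows,
$$\mathbb E_W[f_W(x)f_W(x')]=\left(\tfrac2\pi\arcsin\rho\right)^k.$$
The absolute value of this expression is at most $|\rho|^k\le|\rho|^{k_*}$. For any fixed $F:\{\pm1\}^n\to[-1,1]$, Lemma 3(d) then gives
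$$\mathbb E_W\big[\langle f_W,F\rangle^2\big]\le\mathbb E|\rho|^{k_*}\le(k_*/n)^{k_*/2}=:\Lambda.\tag{5}$$

Fix the algorithm's randomness, and write each query as $\phi(x,y)=\phi_0(x)+y\phi_1(x)$, where $|\phi_1|\le1$. The oracle returns $\mathbb E[\phi_0(x)]$ if $|\langle f_W,\phi_1\rangle|\le\tau$, and the exact answer otherwise. This oracle is valid.

Consider the run in which every answer is $\mathbb E[\phi_0(x)]$. Its queries and its output $h_0$ do not depend on $W$. By Eq. (5), Markov's inequality and a union bound, the actual run differs from it with probability at most $Q\Lambda/\tau^2$. Negating $w_1$ negates $f_W$, so the expected accuracy of $h_0$ is exactly $1/2$. The expected accuracy of $h$ is therefore at most $1/2+Q\Lambda/\tau^2$. $\blacksquare$

### B.2 Proof of Thm. 5

We may assume that $k$ is even. Otherwise, we multiply the labels by a Gaussian halfspace of our own, learn the resulting XOR of $k+1$ halfspaces, and multiply the output by the same halfspace.

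Rescale the rows of $W$ so that $w_a\sim\mathcal N(0,I_n/n)$. Implicit constants may depend on $k,\varepsilon,\eta$. Define
$$\mathcal M(F)=\mathbb E_x\big[F(x)(xx^\top-I_n)\big],\qquad P(x)=\prod_{a=1}^kw_a^\top x,\qquad c_k=(2/\pi)^{k/2}.$$

**Replacing the signs by linear functions.** Let $\Delta=f_W-c_kP$. By Lemma 3(c),
$$\mathbb E_W[\Delta(x)\Delta(x')]=c_k^2\big((\arcsin\rho)^k-\rho^k\big)=O(|\rho|^{k+2}).$$
The Frobenius inner product of $xx^\top-I_n$ and $x'x'^\top-I_n$ equals $n^2\rho^2-n$. Hence, by Lemma 3(d),
$$\mathbb E_W\|\mathcal M(\Delta)\|_F^2=O\big(n^2\,\mathbb E|\rho|^{k+4}+n\,\mathbb E|\rho|^{k+2}\big)=O(n^{-k/2}).\tag{6}$$

**Replacing the inputs by Gaussians.** Let $\Gamma=\mathbb E_G[P(G)(GG^\top-I_n)]$, where $G\sim\mathcal N(0,I_n)$. For $\mathbf t\in[n]^k$, write $x_{\mathbf t}=\prod_ax_{t_a}$. Then $P(x)=\sum_{\mathbf t}(\prod_aw_{a,t_a})x_{\mathbf t}$. The coefficients in this sum are orthogonal as functions of $W$, and each has second moment $n^{-k}$. Thus
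$$\mathbb E_W\|\mathcal M(P)-\Gamma\|_F^2=n^{-k}\sum_{\mathbf t,i,j}\Big(\mathbb E[x_{\mathbf t}(x_ix_j-\mathbf 1_{\{i=j\}})]-\mathbb E[G_{\mathbf t}(G_iG_j-\mathbf 1_{\{i=j\}})]\Big)^2.$$
If some index occurs an odd number of times in $(\mathbf t,i,j)$, both expectations vanish. If every index present occurs exactly twice, both equal $\mathbf 1_{\{i\ne j\}}$. Every other tuple has at most $k/2$ distinct indices. There are $O(n^{k/2})$ such tuples, and each contributes $O(1)$ to the sum, so
$$\mathbb E_W\|\mathcal M(P)-\Gamma\|_F^2=O(n^{-k/2}).\tag{7}$$

**The spectrum of $\Gamma$.** Gaussian integration by parts gives $\Gamma=\mathbb E[\nabla^2P(G)]=W^\top DW$. Here $D$ is the $k\times k$ matrix with zero diagonal and
$$D_{ab}=\mathbb E_G\Big[\prod_{i\ne a,b}w_i^\top G\Big]=\sum_{\pi}\prod_{\{i,j\}\in\pi}w_i^\top w_j\qquad(a\ne b).$$
The second equality is Wick's formula, and $\pi$ ranges over the perfect matchings of $[k]\setminus\{a,b\}$.

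By the central limit theorem, $(\sqrt n\,w_i^\top w_j)_{i<j}$ converges in distribution to i.i.d. standard Gaussians $(X_{ij})_{i<j}$. Hence $n^{(k-2)/4}D$ converges in distribution to the matrix $D(X)$ obtained by substituting $X_{ij}$ for $w_i^\top w_j$.

The polynomial $\det D(X)$ is not identically zero: if $X$ is the indicator of a perfect matching, then $D(X)$ is the permutation matrix of that matching. So $D(X)$ is almost surely invertible. Also, $WW^\top\to I_k$ in probability. With probability $1-o(1)$, the range of $\Gamma$ is therefore the $k$-dimensional span of $w_1,\dots,w_k$, and its $k$-th singular value satisfies
$$\sigma_k(\Gamma)\ge n^{1/2-k/4}/\ln n.\tag{8}$$

**The algorithm.** Query every entry of $\mathbb E[y(xx^\top-I_n)]=(1-2\eta)\mathcal M(f_W)$ with tolerance $n^{-k/4-1}$, and call the resulting matrix $\widehat{\mathcal M}$. By Eqs. (6) and (7) and Markov's inequality, with probability $1-o(1)$,
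$$\|\widehat{\mathcal M}-(1-2\eta)c_k\Gamma\|_F\le n^{-k/4}\ln n .$$
Let $U$ be the span of the top $k$ left singular vectors of $\widehat{\mathcal M}$. By Eq. (8) and Lemma 3(e), each $w_a$ is within distance $o(1)$ of a unit vector in $U$.

Take a $\theta$-net of the unit sphere of $U$, for a small constant $\theta$. Consider the $O(1)$ candidates $\prod_a\operatorname{sign}(v_a^\top x)$ with all $v_a$ in the net. One of them has $\|v_a-w_a\|\le2\theta$ for every $a$. For this candidate,
$$\begin{aligned}\Pr_x[\operatorname{sign}(v_a^\top x)\ne\operatorname{sign}(w_a^\top x)]&\le\Pr_x\big[|w_a^\top x|\le\sqrt\theta\big]+\Pr_x\big[|(v_a-w_a)^\top x|>\sqrt\theta\big]\\&\le O(\sqrt\theta)+o(1)+4\theta.\end{aligned}$$
We used the Berry–Esseen theorem for the first term, since $\|w_a\|\to1$ and $\|w_a\|_\infty\to0$ in probability, and Chebyshev's inequality for the second. For small enough $\theta$ and large $n$, this candidate has error at most $\varepsilon/2$.

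A candidate with error $\varepsilon'$ has correlation $(1-2\eta)(1-2\varepsilon')$ with the label. We query all these correlations with tolerance $(1-2\eta)\varepsilon/2$ and return the candidate with the largest answer. Its error is at most $\varepsilon$.

The algorithm makes $O(n^2)$ queries, so its complexity is $O(n^{k/2+4})$. By Hoeffding's inequality, the queries can be answered from $O(n^{k/2+2}\log n)$ examples, using $O(n^{k/2+4}\log n)$ operations. Replacing $k$ by $k+1$ keeps both bounds within $O(n^{k/2+5})$. $\blacksquare$

### B.3 Proof of Thm. 6

Given a sample $(u,z)\in\mathbb Z_p^d\times\mathbb Z_p$, draw a uniform $v\in\mathbb Z_p^d$. Let $s$ be the binary encoding of the $2d$ residues $s_{i,0}=v_i$ and $s_{i,1}=v_i+u_i$. It is uniform on $m=2k$ bits. Give it the label $+1$ exactly when $(z+\sum_iv_i)\bmod p<p/2$.

If $(u,z)$ is uniform, this is a null example. If it is an LWE sample, then $z+\sum_iv_i$ equals $\sum_is_{i,b_i}$ plus an error of magnitude at most $B$. The latter sum is uniform in $\mathbb Z_p$. Except with probability $4B/p$, the label therefore equals $g_{d,\ell}(s_I)$, where $I$ lists the bits of $s_{1,b_1},\dots,s_{d,b_d}$.

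Thus any polynomial number of these examples is within total variation distance $d^{-\omega(1)}$ of noiseless $g_{d,\ell}$-junta examples. Since $m^2/n\le4$, Eq. (1) turns a distinguisher of polynomial cost for the network into one for LWE, contradicting (A4). $\blacksquare$

## C Technical Lemmas

The first lemma collects standard facts. Parts (a)–(d) are the Hermite expansion of noise stability, Gaussian hypercontractivity, Sheppard's formula (with an elementary companion identity) and Khintchine's inequality; see O'Donnell (2014, Chapters 9 and 11). Part (e) is a form of Wedin's theorem.

**Lemma 3.** *Let $V,V'$ be $\rho$-correlated standard Gaussian vectors, and let $A$ be a set of Gaussian measure $\mu$.*

*(a) For $\rho\in[-1,1]$, $\Pr[V\in A,V'\in A]=\mu^2+\sum_{i\ge1}\alpha_i\rho^i$, where the $\alpha_i\ge0$ depend only on $A$.*

*(b) For $\rho\in[0,1]$, $\Pr[V\in A,V'\in A]\le\mu^{2/(1+\rho)}$.*

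*(c) In one dimension, $\mathbb E[\operatorname{sign}(V)\operatorname{sign}(V')]=\frac2\pi\arcsin\rho$ and $\mathbb E[\operatorname{sign}(V)V']=\sqrt{2/\pi}\,\rho$.*

*(d) For independent uniform $x,x'\in\{\pm1\}^n$ and real $j\ge1$, $\mathbb E|x^\top x'/n|^j\le(j/n)^{j/2}$.*

*(e) If $\Gamma$ has rank $k$ and $\|E\|\le\sigma_k(\Gamma)/4$, then the projections onto the range of $\Gamma$ and onto the top $k$ left singular vectors of $\Gamma+E$ differ by $O(\|E\|/\sigma_k(\Gamma))$ in operator norm.*

**Lemma 4.** *The algorithm of Sec. 3.3 can be simulated with $K\cdot\mathrm{poly}(n,\log(K/\delta))$ bit operations, up to total variation distance $\delta/2$.*

*Proof.* Let $b\ge n$ be a precision parameter. Except with probability $2mne^{-b^2/2}+m2^{n-b}$, all entries of $W$ have magnitude at most $b$, and $|(Wx)_j|\ge2^{-b}$ for every $j$ and every $x$ in the hypercube. On this event, $O(b)$ bits of each entry determine all values of $h_W$, and hence the last step of Eq. (2).

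For $t<n$, every argument of $\Phi$ has magnitude at most $nb$. All values of $\psi_t$ that are used, and all values $q_W(x\mid h_W(x))$, are therefore at least $2^{-\mathrm{poly}(b)}$. Since $\Phi$ is Lipschitz and efficiently computable, the bias of each of the $n+1$ coins in a round can be computed to within $2^{-b}$ in time $\mathrm{poly}(b)$, from $\mathrm{poly}(b)$ bits of $W$. These bits can themselves be sampled up to total variation distance $2^{-b}$ in time $\mathrm{poly}(b)$.

Coupling the exact and approximate coins, the total error is at most
$$2mne^{-b^2/2}+m2^{n-b}+\big(K(n+1)+1\big)2^{-b}.$$
This is at most $\delta/2$ for a suitable $b=O(n+\log(K/\delta))$. $\square$
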